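# The Price of Gaussian Training in Learning Based Information Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information transmission over an unknown memoryless channel is studied under Gaussian codebook and nearest neighbor decoding, with the output processing function and the code rate learnt from $L$ training pairs. On every channel, the rate may exceed the generalized mutual information with probability at most $\delta$. For all $L$ and $\delta$, the highest rate that any algorithm can then deliver is determined exactly. It is attained with non-Gaussian training inputs, and for fixed $\delta$ grows only like $\frac12\log(L/\log L)$. For exponentially small $\delta$, the optimal rate of each channel is given by a single-letter formula, and one algorithm attains it on all channels. Training with the Gaussian distribution of the codebook is shown to lose at most $\frac12\log_2\frac{4}{1-e^{-4}}\approx1.013$ bits against the best adaptive training, on every channel and at every exponent, and this constant cannot be lowered. For the best training without feedback, the worst-case loss tends to $\frac12\log_2\frac{e}{e-1}\approx0.331$ bit as the exponent vanishes.

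## I. Introduction

A transceiver designed from training data has to learn both how to decode and how fast to transmit. Zhang, Wang, Shen, and Liang [1] formulated this task for an independent and identically distributed (i.i.d.) Gaussian codebook and a nearest neighbor decoder with processed channel output. They showed that the conditional expectation maximizes the generalized mutual information (GMI), and proposed to learn it by regression. They also introduced the over-estimation probability, which is the probability that the learnt rate exceeds the GMI of the learnt decoder. Their training inputs follow the distribution of the codebook, a choice which they note need not be optimal. This leads to the question: "How high a rate can a given amount of training guarantee, and how much of it is lost by training with Gaussian inputs?"

Neither half has an obvious answer. First, the squared distance is unbounded, so a channel behavior too rare to appear during training can still destroy much of the GMI. Second, Gaussian training almost never probes large inputs, where such behavior is most harmful. Adaptive training can visit them arbitrarily more often, so one might expect the loss of Gaussian training to be unbounded.

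We remark that McAllester and Stratos [2] have shown that a distribution-free confidence lower bound on mutual information cannot exceed $O(\log L)$. Their obstruction is the unknown marginal distribution. In our problem the input distribution is known, and their theorem does not apply. Indeed, with a suitable decoding metric there is no ceiling at all (Section V-C).

In this paper we require the over-estimation probability to be at most $\delta$ on every channel, at the actual training length. The guarantee in [1, Prop. 5] is, in contrast, asymptotic for a fixed channel, and has no matching converse.

Section II formulates the problem and proves a minimax lemma. Section III treats finite training sets. It finds the exact ceiling on the rate, and gives bounds for each individual channel that differ by a universal constant.

Section IV lets $\delta$ decay exponentially with $L$. It determines the optimal rate of every channel, and then proves our main result, Proposition 5, which gives the sharp losses of Gaussian training and of training without feedback. Section V discusses extensions, and Section VI concludes the paper. The Appendix constructs the channels which show that the constants are sharp.

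Rates are in nats per channel use, except where bits are indicated.

Learning a decoder from channel samples has since been studied in several settings. Liu, Zhang, and Poor [3] proved that, for finite alphabets, a decoding metric and a rate near the mutual information can be learnt from sufficiently many samples, and left the choice of rates from small training sets open. Data-dependent coding bounds appear in [4], and generalization bounds for learnt decoders in [5], [6]. To our knowledge, these works determine neither the optimal guaranteed rate nor the effect of the training distribution on it.

Several of our tools are borrowed. The contamination model is Huber's [7], and we use it in a converse as [2] does. For passively observed data, Van Parys, Mohajerin Esfahani, and Kuhn [8] showed that relative entropy balls give the best predictions with exponentially small failure probability. Proposition 4 is a counterpart with chosen inputs, in the spirit of Chernoff [9], and with unbounded loss; its dual form resembles that in [10]. Product tests with sampling proportional to an error bound come from auditing [11], inequality (16) is a linearized form of Catoni's bound [12], and labeling policies for risk certification are optimized in [13].

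## II. Problem Formulation

### A. Review of Generalized Mutual Information

We normalize the codebook power to one and denote the standard Gaussian density by $\phi$. A channel $W$ is a Markov kernel $x\mapsto W_x$ from $\mathbb R$ to $\mathcal Y=\mathbb R^d$. For a function $f$ of the input alone, $\mathbf Ef$ means $\int f\phi$. We write $\mathbf E_W$ for expectation under $X\sim\phi$, $Y\sim W_X$. The noiseless channel $Y=X$ is defined by identifying $\mathbb R$ with the first coordinate axis. Let
$$\mathsf{mse}(g,W)=\mathbf E_W[(X-g(Y))^2],\quad \mathsf{mmse}(W)=\inf_g\mathsf{mse}(g,W),\quad \mathsf R(v)=\tfrac12\log\tfrac1v .$$

The decoder minimizes $\sum_n[g(y_n)-ax_n]^2$ over the codewords. By [1, Prop. 4], its GMI is
$$I_{\rm GMI}(g,a;W)=\sup_{\gamma\ge0}\Big\{\tfrac12\log(1+\gamma)-\frac\gamma2-\frac{\gamma^2}{1+\gamma}\frac{\mathbf E_W[g(Y)^2]}{2a^2}+\gamma\frac{\mathbf E_W[Xg(Y)]}{a}\Big\},\tag1$$
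which we read as zero if $a=0$ or $\mathbf E_W[g(Y)^2]=\infty$. By [1, Props. 1 and 3],
$$I_{\rm GMI}(g,a;W)\le\mathsf R(\mathsf{mmse}(W)).\tag2$$
For $0<v<1$, the choice $a=1-v$, $\gamma=a/v$ turns the expression in braces into $\mathsf R(v)+(v-\mathsf{mse}(g,W))/(2v)$. Hence
$$\mathsf{mse}(g,W)\le v\quad\Longrightarrow\quad I_{\rm GMI}(g,1-v;W)\ge\mathsf R(v).\tag3$$

### B. Safe Algorithms

A learning algorithm, possibly randomized, sends inputs $X_1,\dots,X_L$ known to the decoder. From the resulting training set $\mathcal T=\{(X_i,Y_i)\}$ it outputs $g_{\mathcal T}$, $a_{\mathcal T}$, and a rate $R_{\mathcal T}\ge0$. We write $\Pr_W$ for the law of this experiment. We distinguish three kinds of training, each a special case of the previous one:

- *Adaptive:* each input may depend on the earlier outputs.
- *Open-loop:* all inputs are drawn before any output is seen.
- *Gaussian:* the inputs are i.i.d. with density $\phi$, as in [1].

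No power constraint is imposed during training.

**Definition 1.** An algorithm is *$\delta$-safe*, $0<\delta<1$, if $\Pr_W[R_{\mathcal T}>I_{\rm GMI}(g_{\mathcal T},a_{\mathcal T};W)]\le\delta$ for every channel $W$.

The parameters $L$ and $\delta$ will mostly enter through
$$\epsilon=1-\delta^{1/L}.$$
An event of probability $\epsilon$ is missed in $L$ independent trials with probability exactly $\delta$.

Let $g$ take values in a compact interval $J$, and put $\ell(x,y)=(x-g(y))^2$. Then $\underline\ell_J\le\ell\le\overline\ell_J$, where
$$\underline\ell_J(x)=\min_{t\in J}(x-t)^2,\quad\overline\ell_J(x)=\max_{t\in J}(x-t)^2,\quad r_J=\overline\ell_J-\underline\ell_J.\tag4$$

A *rule* consists of such a $g$, a density $q$ for i.i.d. training inputs, and a statistic $\hat v$ satisfying $\Pr_W[\hat v<\mathsf{mse}(g,W)]\le\delta$ for all $W$. It outputs $(g,1-\hat v,\mathsf R(\hat v))$ if $0<\hat v<1$, and rate zero otherwise. By (3), every rule is $\delta$-safe.

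Our rules rest on Markov's inequality. For i.i.d. $Z_i\ge0$ with mean $z$,
$$\Pr\Big[(1-\epsilon)\prod\nolimits_{i=1}^LZ_i^{1/L}>z\Big]\le\delta.\tag5$$
Take functions $c\ge\overline\ell_J$ and $w>0$ of the input with finite Gaussian means, and let $q=\phi w/\mathbf Ew$. Under this training density, $Z=(c-\ell)\,\mathbf Ew/w$ is nonnegative with mean $\mathbf Ec-\mathsf{mse}(g,W)$. So (5) yields the *product rule*
$$\hat v=\mathbf Ec-(1-\epsilon)\,\mathbf Ew\prod_{i=1}^L\Big(\frac{c(X_i)-\ell(X_i,Y_i)}{w(X_i)}\Big)^{1/L}.\tag6$$

### C. A Minimax Lemma

Let $\mathcal B$ be a convex set of channels containing $W$. Call a measurable function $k(x,y)\ge0$ *admissible* if $m(x)=\int k(x,y)W_x(dy)\le1$ for all $x$, and if the channel
$$k(x,y)W_x(dy)+(1-m(x))N_x(dy)$$
belongs to $\mathcal B$ for every channel $N$.

**Lemma 1.** Suppose that some admissible $k$ has $\mathbf Em<1$. Then there are a compact interval $J$ and a function $g:\mathcal Y\to J$ such that, for every admissible $k$,
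$$\mathbf E_W[k\ell]+\mathbf E[(1-m)\overline\ell_J]\le\sup_{V\in\mathcal B}\mathsf{mmse}(V).\tag7$$

*Proof:* Denote the supremum by $v\le1$, and the output law of $W$ under Gaussian input by $\mu$. Let $\mathcal B_0$ be the convex set of those $V\in\mathcal B$ whose output law is absolutely continuous with respect to $\mu$.

We begin with the usual minimax argument [14]. For $V\in\mathcal B_0$ and $\eta>0$, the set
$$K_{V,\eta}=\{g\in L^2(\mu):\mathsf{mse}(g,V)\le v+\eta\}$$
is convex, and closed by Fatou's lemma, hence weakly closed. The set $K_{W,\eta}$ is bounded, hence weakly compact.

Suppose that $K_{V_1,\eta},\dots,K_{V_n,\eta}$ had no common point. Consider the convex set of vectors in $\mathbb R^n$ that dominate $(\mathsf{mse}(g,V_j))_j$ for some bounded $g$. It would not contain $(v+\eta,\dots,v+\eta)$. Separation would give a probability vector $(p_j)$ with $\mathsf{mse}(g,\sum_jp_jV_j)\ge v+\eta$ for all bounded $g$. Since bounded functions are dense in $L^2$, this contradicts the definition of $v$. By compactness, one $g$ therefore satisfies $\mathsf{mse}(g,V)\le v$ for all $V\in\mathcal B_0$.

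This $g$ is essentially bounded. Indeed, if $\mu(|g|>s)>0$, let $N_x$ be $\mu$ conditioned on $\{|g|>s\}$. Then $\mathbf E[(1-m(X))(s-|X|)_+^2]\le1$, which fails for large $s$ when $\mathbf Em<1$.

Let $\alpha_1,\alpha_2$ be the essential infimum and supremum of $g$, and modify $g$ on a null set so that it takes values in $J=[\alpha_1,\alpha_2]$. Let $N_x$ be $\mu$ conditioned on $\{g\le\alpha_1+\eta\}$ if $x\ge(\alpha_1+\alpha_2)/2$, and on $\{g\ge\alpha_2-\eta\}$ otherwise. For admissible $k$, the resulting channel is in $\mathcal B_0$. As $\eta\to0$, the mean squared error of $g$ on it tends to the left side of (7). **Q.E.D.**

## III. Training Sets of Finite Size

In this section $L$ and $\delta$ are arbitrary.

### A. A Converse for Every Channel

Define the worst MMSE under contamination,
$$M(W,\epsilon)=\sup_N\mathsf{mmse}\big((1-\epsilon)W+\epsilon N\big)=\min_{J,\ g:\mathcal Y\to J}\big\{(1-\epsilon)\,\mathsf{mse}(g,W)+\epsilon\,\mathbf E\overline\ell_J\big\}.\tag8$$
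In the second equality, "$\le$" follows from $\ell\le\overline\ell_J$. The reverse inequality and the existence of a minimizer follow from Lemma 1 with $k\equiv1-\epsilon$.

We have $\mathsf{mse}(g,W)\ge\mathbf E\underline\ell_J$, with equality if the channel is noiseless and $g$ clips its output to $J$. Both $\underline\ell_J$ and $\overline\ell_J$ are convex in the endpoints of $J$, so we may average $J$ with $-J$. This gives
$$M(W,\epsilon)\ge M_0(\epsilon):=\min_{A\ge0}\big\{(1-\epsilon)\mathbf E[(|X|-A)_+^2]+\epsilon\,\mathbf E[(|X|+A)^2]\big\},\tag9$$
with equality for the noiseless channel.

Put $b=\sqrt{2\log(1/\epsilon)}$. We will use the Gaussian tail estimates
$$\mathbf E[(|X|-b)_+^2]\le\epsilon,\qquad\mathbf E[(X-\theta b)_+^2]=\epsilon^{\theta^2+o(1)}\quad(0<\theta<1,\ \epsilon\to0).\tag{10}$$

**Lemma 2.** As $\epsilon\to0$, uniformly in $W$,
$$M(W,\epsilon)=(1+o(1))\big(\mathsf{mmse}(W)+2\epsilon\log(1/\epsilon)\big).\tag{11}$$
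The same holds for the minimum in (8) with $J$ fixed to $[-b,b]$.

*Proof:* Clipping an estimate to $J$ increases its squared error by at most $\underline\ell_J(x)$. Clipping the conditional mean to $[-b,b]$ and using (10) gives the upper bound.

For the lower bound, fix $\theta<1$ and let $(g,J)$ attain (8). If $J\supseteq[-\theta b,\theta b]$, then $\overline\ell_J\ge\theta^2b^2$, so $M\ge(1-\epsilon)\mathsf{mmse}(W)+\theta^2\epsilon b^2$. Otherwise $\mathsf{mse}(g,W)\ge\mathbf E[(X-\theta b)_+^2]$, and (10) gives
$$\mathsf{mmse}(W)+\epsilon b^2\le(1+o(1))\,\mathsf{mse}(g,W)\le(1+o(1))M.$$
Finally let $\theta\to1$. **Q.E.D.**

**Proposition 1.** For every $\delta$-safe algorithm with adaptive training, every channel $W$, and every $\epsilon'\in(0,1)$,
$$\Pr\nolimits_W\big[R_{\mathcal T}>\mathsf R(M(W,\epsilon'))\big]\le\delta(1-\epsilon')^{-L}.\tag{12}$$
Consequently, for all $t>0$,
$$\Pr\nolimits_W\big[R_{\mathcal T}>\mathsf R(M(W,\epsilon))+t\big]\le\delta^{\,1-e^{-2t}}.\tag{13}$$

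*Proof:* The channel $V=(1-\epsilon')W+\epsilon'N$ acts as $W$ in all $L$ uses with probability $(1-\epsilon')^L$, whatever the inputs are. So $\Pr_V\ge(1-\epsilon')^L\Pr_W$. By safety and (2), $\Pr_V[R_{\mathcal T}>\mathsf R(\mathsf{mmse}(V))]\le\delta$. Letting $\mathsf{mmse}(V)$ increase to its supremum gives (12).

For (13), put $s=e^{-2t}$ and $1-\epsilon'=(1-\epsilon)^s$. Then $s\epsilon\le\epsilon'\le\epsilon$, so (8) gives $M(W,\epsilon')\ge sM(W,\epsilon)$. The right side of (12) equals $\delta^{1-s}$. **Q.E.D.**

### B. The Highest Rate That Training Can Guarantee

Let $t_\epsilon$ satisfy $\Pr[|X|>t_\epsilon]=\epsilon$ for $X\sim\phi$, and define
$$M_{\rm G}(\epsilon)=\min_{J=[-A,A]}\mathbf E\big[\underline\ell_J(X)+r_J(X)\mathbf 1\{|X|>t_\epsilon\}\big].\tag{14}$$

**Proposition 2.** Let $\delta<\beta\le1$. Consider the largest $R$ such that some $\delta$-safe algorithm has $\Pr_W[R_{\mathcal T}\ge R]\ge\beta$ on some channel $W$.

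(a) With adaptive training, this rate is $\mathsf R\big(M_0(1-(\delta/\beta)^{1/L})\big)$. It is attained on the noiseless channel with i.i.d. training.

(b) With Gaussian training and $\beta=1$, it is $\mathsf R(M_{\rm G}(\epsilon))$.

(c) For $\beta=1$, the difference between these rates tends to one bit as $\epsilon\to0$.

*Proof:* Both $M_0$ and $M_{\rm G}$ are minima of concave functions of $\epsilon$; for $M_{\rm G}$, note that $r_{[-A,A]}(x)$ is nondecreasing in $|x|$. Hence both are continuous on $(0,1)$.

(a) The converse follows from (9) and (12), with $\epsilon'$ slightly below $1-(\delta/\beta)^{1/L}$.

For achievability, first let $\beta=1$. Let $A$ attain (9); if $A=0$, the claimed rate is zero. Otherwise use (6) with $g$ clipping to $J=[-A,A]$, $c=\overline\ell_J$, and $w=r_J$. On the noiseless channel every factor of the product equals one, so
$$\hat v=\mathbf E\overline\ell_J-(1-\epsilon)\mathbf Er_J=M_0(\epsilon).$$
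For $\beta<1$, run the rule designed for level $\delta/\beta$ with probability $\beta$, and otherwise output rate zero.

(b) Let $J$ attain (14), and use (6) with $g$ clipping to $J$, $w\equiv1$, and $c=\underline\ell_J+\max\{r_J,r_J(t_\epsilon)\}$. On the noiseless channel $c-\ell\ge r_J(t_\epsilon)$, so $\hat v\le\mathbf Ec-(1-\epsilon)r_J(t_\epsilon)=M_{\rm G}(\epsilon)$. Replacing $\hat v$ by $\max\{\hat v,M_{\rm G}(\epsilon)\}$ preserves safety and gives the claimed rate.

Conversely, suppose that $\Pr_W[R_{\mathcal T}\ge R]=1$, and let $\epsilon'<\epsilon$. Let $\mathcal B$ consist of the channels that agree with $W$ for $|x|\le t_{\epsilon'}$. Every $V\in\mathcal B$ has $\Pr_V[R_{\mathcal T}\ge R]\ge(1-\epsilon')^L>\delta$, so $R\le\mathsf R(\mathsf{mmse}(V))$. Lemma 1 with $k=\mathbf 1\{|x|\le t_{\epsilon'}\}$, followed by the symmetrization used for (9), gives $\sup_{\mathcal B}\mathsf{mmse}\ge M_{\rm G}(\epsilon')$. Now let $\epsilon'\to\epsilon$.

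(c) Lemma 2 gives $M_0\sim\epsilon b^2$. Since $t_\epsilon\sim b$, the choice $A=b$ gives $M_{\rm G}\le(4+o(1))\epsilon b^2$. The objective in (14) is at least $\epsilon(t_\epsilon+\theta b)^2$ if $A\ge\theta b$, and at least $\epsilon^{\theta^2+o(1)}$ otherwise. Hence $M_{\rm G}\sim4\epsilon b^2$. **Q.E.D.**

For fixed $\delta$, delivering a high rate $R$ with probability one thus takes $L\sim4Re^{2R}\log(1/\delta)$ training pairs, even over a noiseless channel.

The factor four in (c) has a simple interpretation. Under the optimal training, an undetected fault can at worst affect typical inputs, moving their estimates a distance of about $b$. Under Gaussian training it can be confined to inputs near $b$, and move their estimates to $-b$.

Table I evaluates Proposition 2 at the training lengths used in [1].

**Table I.** Highest rates in bits, for $\delta=5\%$.

| $L$ | Gaussian, $\beta=1$ | Any training, $\beta=1$ | Any training, $\beta=1/2$ |
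|---|---|---|---|
| 200 | 0.90 | 1.50 | 1.65 |
| 800 | 1.62 | 2.30 | 2.46 |

With $L=800$, the experiments in [1, Table II] reach about 2.7 bits on the unquantized 20 dB channel, with over-estimation measured on that channel. No algorithm that keeps over-estimation below 5% on all channels can reach 2.5 bits even half of the time.

### C. Achievability for Every Channel

Define
$$\kappa_\lambda=\frac{\lambda}{1-e^{-\lambda}}.$$

**Proposition 3.** Let $g$ take values in a nondegenerate compact interval $J$. There is a rule with training density $q=\phi r_J/\mathbf Er_J$ whose statistic is positive and satisfies, on every channel $W$,
$$\mathbf E_{\mathcal T}[\hat v]\le\kappa_1\big\{(1-\epsilon)\,\mathsf{mse}(g,W)+\epsilon\,\mathbf E\overline\ell_J\big\}.\tag{15}$$
There is a rule with Gaussian training for which the same holds with $\kappa_4$ in place of $\kappa_1$.

*Proof:* We drop the subscript $J$ and denote the expression in braces by $F$.

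Let $U_i\in[0,1]$ be i.i.d. with mean $u$ and sample average $\bar U$. By convexity, $e^{-\lambda U_i}$ has mean at most $1-(1-e^{-\lambda})u$. Apply (5) to these variables and use $e^{-\lambda\bar U}\ge1-\lambda\bar U$. With probability at least $1-\delta$,
$$u\le\kappa_\lambda\big[\epsilon/\lambda+(1-\epsilon)\bar U\big].\tag{16}$$

For the first rule, let $U=(\ell-\underline\ell)/r$. Its mean under $q$ is $(\mathsf{mse}(g,W)-\mathbf E\underline\ell)/\mathbf Er$. So
$$\hat v=\mathbf E\underline\ell+\kappa_1\big[\epsilon+(1-\epsilon)\bar U\big]\mathbf Er$$
defines a rule, and its mean is $\kappa_1F-(\kappa_1-1)\mathbf E\underline\ell\le\kappa_1F$.

For Gaussian training, let $B=4\mathbf Er$ and $U=\min\{(\ell-\underline\ell)/B,1\}$. Then $\ell\le\underline\ell+BU+(r-B)_+$, so
$$\hat v=\mathbf E\underline\ell+\mathbf E(r-B)_++\kappa_4B\big[\epsilon/4+(1-\epsilon)\bar U\big]\tag{17}$$
defines a rule. Since $BU\le\ell-\underline\ell$, its mean is at most $\kappa_4F+\mathbf E(r-B)_+-(\kappa_4-1)\mathbf E\underline\ell$. As $\kappa_4-1>3$, it remains to show that
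$$\mathbf E(r-B)_+\le\tfrac\pi2\,\mathbf E\underline\ell.\tag{18}$$

Write $J=[x_0-A,x_0+A]$, $T=|X-x_0|$, and $\tau=\mathbf ET$. Note that $\tau\ge|x_0|$ and $\tau^2\ge2/\pi$. We have $r=(T+A)^2$ for $T\le A$ and $r=4AT$ otherwise, so
$$A^2+2AT\le r\le4A\max\{T,A\}.$$
It follows that $B\ge4A(A+2\tau)$, and hence that $(r-B)_+\le4A(T-A-2\tau)_+$.

Let $\psi(s)=\mathbf E(X-s)_+=\int_0^\infty z\phi(s+z)\,dz$ and $s_\pm=A\pm x_0+2\tau$. Then
$$\mathbf E(r-B)_+\le4A\sum_\pm\psi(s_\pm),\qquad\mathbf E\underline\ell=2\sum_\pm\int_{s_\pm-2\tau}^\infty\psi(s)\,ds.$$
Since $s_\pm\ge A+\tau$, for $z\ge0$ and $0\le h\le2\tau$ we have
$$\frac{\phi(s_\pm+z-h)}{\phi(s_\pm+z)}=e^{h(s_\pm+z-h/2)}\ge e^{hA}\ge hA.$$
Thus $\psi(s_\pm-h)\ge hA\psi(s_\pm)$. Integrating over $h\in[0,2\tau]$ gives $\mathbf E\underline\ell\ge4A\tau^2\sum_\pm\psi(s_\pm)$, which proves (18). **Q.E.D.**

Choose $(g,J)$ to attain (8). If $J$ is a single point, then $M=1$ and rate zero suffices. Otherwise, Proposition 3 and Jensen's inequality give the following counterpart of (13).

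**Corollary 1.** For all $W$, $L$, and $\delta$, some $\delta$-safe algorithm with Gaussian training has, on $W$,
$$\mathbf E_{\mathcal T}[R_{\mathcal T}]\ge\mathsf R(M(W,\epsilon))-\tfrac12\log\kappa_4 .$$

In view of (11), finite training acts, up to a constant loss in rate, like an additional estimation error of $2\epsilon\log(1/\epsilon)$. The algorithm in Corollary 1 is safe on all channels, but its processing function is tailored to $W$. In the next section this function is learnt as well.

## IV. Exponentially Small Over-estimation Probability

In this section we fix an exponent $\rho>0$ and let $\delta=e^{-L\rho}$, so that $\epsilon=1-e^{-\rho}$. An algorithm $\mathcal A$ is now a sequence, indexed by $L$, of $e^{-L\rho}$-safe algorithms. Its rate on $W$ is
$$R(\mathcal A,W)=\sup\{R:\Pr\nolimits_W[R_{\mathcal T}\ge R]\to1\text{ as }L\to\infty\}.$$

### A. Proposed Algorithm

Consider a rule defined for all sample sizes $n$ and levels $\delta$, with fixed $g$ and $q$. We say that it has *limit* $v(W)$ if $\hat v\to v(W)$ in probability, uniformly in $W$, whenever $n\to\infty$ and $\delta^{1/n}\to e^{-\rho}$.

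---

Algorithm $\mathsf{SELECT}$

Input: a list of rules, $L$, $\rho$, and an integer $k_L\le L^{1/4}$.

Output: $g_{\mathcal T}$, $a_{\mathcal T}$, $R_{\mathcal T}$.

1. Run each of the first $k_L$ rules on its own $n=\lfloor\sqrt L\rfloor$ training pairs, at level $e^{-n\rho}$.
2. Select the rule with the smallest $\hat v$, and send its index to the encoder.
3. Run that rule on $L-\lceil L^{3/4}\rceil$ fresh pairs, at level $e^{-L\rho}$, and return its output.

---

Leftover training inputs are drawn as in the first rule and ignored. If no pairs remain for Step 3, the rate is zero. When all the rules share one training density, the inputs are i.i.d. and no feedback is needed.

**Lemma 3.** If the rules have limits $v_1,v_2,\dots$, then for a suitable sequence $k_L$, $\mathsf{SELECT}$ is safe and its rate on every $W$ is at least $\mathsf R(\inf_jv_j(W))$.

*Proof:* Safety holds conditionally on Step 1. By uniformity, we can let $k_L\to\infty$ so slowly that, for large $L$, every $j\le k_L$, and every $W$, either run of rule $j$ deviates from $v_j(W)$ by more than $1/k_L$ with probability at most $1/k_L^2$. With probability at least $1-2/k_L$, the final statistic is then at most $\min_{j\le k_L}v_j(W)+3/k_L$. It is positive with probability at least $1-\delta$, because a bounded $g$ has positive mean squared error. **Q.E.D.**

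We use the countable set $\mathcal G$ of pairs $(g,J)$ in which $J$ is nondegenerate with rational endpoints, and $g:\mathcal Y\to J$ is a rational-valued step function on a finite rational grid. For any output law, every bounded $g$ with values in a compact interval is an almost everywhere limit of such functions, with the endpoints of the intervals converging.

### B. The Optimal Rate

With $D$ denoting relative entropy, define
$$M^*(W,\rho)=\sup\{\mathsf{mmse}(V):D(W_x\|V_x)\le\rho\text{ for all }x\},\qquad R^*(W,\rho)=\mathsf R(M^*(W,\rho)).\tag{19}$$
The contaminated channels in (8) satisfy this constraint, so $M^*(W,\rho)\ge M(W,\epsilon)$.

**Proposition 4.** For every algorithm with adaptive training, every $W$, and every $t>0$,
$$\Pr\nolimits_W[R_{\mathcal T}>R^*(W,\rho)+t]\to0.$$
There is one algorithm, using feedback once, whose rate is $R^*(W,\rho)$ on every $W$.

*Proof:* We start with the converse. Suppose that $W_x\ll V_x$ for all $x$, and let $\Lambda=\sum_i\log\frac{dW_{X_i}}{dV_{X_i}}(Y_i)$. A change of measure, safety, and (2) give, for $\rho'<\rho$,
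$$\Pr\nolimits_W\big[R_{\mathcal T}>\mathsf R(\mathsf{mmse}(V)),\ \Lambda\le L\rho'\big]\le e^{-L(\rho-\rho')}.\tag{20}$$
Take $V=\eta W+(1-\eta)V'$, with $V'$ feasible in (19) and $0<\eta<1$. Then $\mathsf{mmse}(V)\ge(1-\eta)\mathsf{mmse}(V')$ and $D(W_x\|V_x)\le(1-\eta)\rho$.

Each term of $\Lambda$ is at most $\log(1/\eta)$, and is below $-s$ with conditional probability at most $e^{-s}$. Its conditional second moment is therefore bounded. Chebyshev's inequality for martingales gives $\Pr_W[\Lambda>L(1-\eta/2)\rho]\to0$. The converse follows from (20), since $\eta$ and $V'$ are arbitrary.

For achievability, consider product rules with $(g,J)\in\mathcal G$ and $c=\overline\ell_J+s$, where $s$ and $w$ are positive rational-valued step functions on finite rational grids. These form a countable family. Within each rule, $|\log((c-\ell)/w)|$ is bounded by a constant times $1+x^2$, and $q/\phi$ is bounded. By Chebyshev's inequality, the rule has the limit
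$$v(W)=\mathbf Ec-(1-\epsilon)\,\mathbf Ew\cdot\exp\Big\{\frac1{\mathbf Ew}\mathbf E_W\Big[w\log\frac{c-\ell}{w}\Big]\Big\}.\tag{21}$$
By Lemma 3, it suffices to show that the infimum of (21) over the family is at most $M^*(W,\rho)$.

Apply Lemma 1 to the convex set of channels in (19), for which $k\equiv1-\epsilon$ is admissible. Let $(g,J)$ be the resulting pair, and fix $\eta>0$. For real $s\ge\eta$ define
$$G(x,s)=\exp\int\log(\overline\ell_J+s-\ell)\,dW_x,\qquad m(x,s)=(1-\epsilon)\,G(x,s)\int\frac{dW_x}{\overline\ell_J+s-\ell}.$$
The function $m$ is measurable in $x$ and continuous in $s$. It is at most $(1-\epsilon)(\overline\ell_J+s)/s$, and so at most one when $s\ge\overline\ell_J/\epsilon$. Hence the smallest $s\ge\eta$ with $m(x,s)\le1$ is a measurable function $s(x)\le\eta+\overline\ell_J(x)/\epsilon$. Write $m(x)=m(x,s(x))$. At each $x$, either $m(x)=1$ or $s(x)=\eta$, so $(1-m)s\le\eta$.

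Now put
$$c=\overline\ell_J+s,\qquad w(x)=G(x,s(x)),\qquad k=\frac{(1-\epsilon)w}{c-\ell}.$$
Then $\int k\,dW_x=m(x)$ and $\int\log k\,dW_x=-\rho$. Any $V$ with $V_x\ge kW_x$ has $D(W_x\|V_x)\le-\int\log k\,dW_x=\rho$, so $k$ is admissible. Since $\int k\ell\,dW_x=mc-(1-\epsilon)w$, inequality (7) gives
$$M^*(W,\rho)\ge\mathbf E\big[c-(1-m)s-(1-\epsilon)w\big]\ge\mathbf Ec-(1-\epsilon)\mathbf Ew-\eta.$$
For these functions the exponent in (21) vanishes, so (21) is at most $M^*(W,\rho)+\eta$.

Finally, $s$ and $w$ lie between $\eta$ and a constant times $1+x^2$. Truncate them at a large constant, and then approximate $(g,J,s,w)$ almost everywhere by members of the family, keeping $s$ and $w$ uniformly bounded above and away from zero. By dominated convergence, (21) changes arbitrarily little. **Q.E.D.**

As $\rho\to0$, $R^*(W,\rho)$ increases to the known-channel GMI $\mathsf R(\mathsf{mmse}(W))$ of [1]. Indeed, for bounded $g$ and feasible $V$, Pinsker's inequality gives $\mathsf{mse}(g,V)\le\mathsf{mse}(g,W)+\sqrt{\rho/2}\,\mathbf Er_J$.

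### C. The Price of Gaussian Training

Define the worst-case loss of Gaussian training by
$$\Gamma_{\rm G}(\rho)=\inf_{\mathcal A}\sup_W\big\{R^*(W,\rho)-R(\mathcal A,W)\big\},$$
where the infimum is over algorithms with Gaussian training. Define $\Gamma_{\rm OL}(\rho)$ in the same way for open-loop training.

**Proposition 5.** We have
$$\sup_{\rho>0}\Gamma_{\rm G}(\rho)=\lim_{\rho\to0}\Gamma_{\rm G}(\rho)=\frac12\log\frac4{1-e^{-4}},\qquad\lim_{\rho\to0}\Gamma_{\rm OL}(\rho)=\frac12\log\frac e{e-1}.\tag{22}$$

*Proof:* The statistics in Proposition 3 are affine functions of an average of $[0,1]$-valued variables. So these rules have limits, and the limits obey the same bounds as the means.

Run $\mathsf{SELECT}$ on the Gaussian rules (17) for all $(g,J)\in\mathcal G$. By (8),
$$\inf_jv_j(W)\le\kappa_4M(W,\epsilon)\le\kappa_4M^*(W,\rho).$$
Lemma 3 then gives $\Gamma_{\rm G}(\rho)\le\frac12\log\kappa_4$ for every $\rho$.

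Next fix $J=[-b,b]$, clip the functions in $\mathcal G$ to $J$, and use the first rule of Proposition 3. All these rules have the same training density, so $\mathsf{SELECT}$ is open-loop. By Lemma 2, $\inf_jv_j(W)\le(1+o(1))\kappa_1M(W,\epsilon)$, uniformly in $W$ as $\rho\to0$. Hence $\limsup_{\rho\to0}\Gamma_{\rm OL}(\rho)\le\frac12\log\kappa_1$.

The matching lower bounds are proved in the Appendix. **Q.E.D.**

No redesign of the training phase, however adaptive, can thus gain more than 1.014 bits over Gaussian training on any channel. At small exponents, a fixed change of the training density reduces the worst-case loss to 0.331 bit, and feedback is necessary to reduce it further.

## V. Discussion on Extensions

### A. Training Power

The open-loop optimum in Proposition 5 needs only a vanishing increase in power. Let $\phi_{P'}$ be the $\mathcal N(0,P')$ density with $P'=1+1/b$, and let $q=\phi r_J/\mathbf Er_J$ with $J=[-b,b]$. From $q/\phi\le e^{2|x|/b}$ we obtain $q\le C\phi_{P'}$, where $C=\sqrt{P'}e^{2P'/b}\to1$.

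In the first rule of Proposition 3, train with $\phi_{P'}$, and replace $U$ by $qU/(C\phi_{P'})$ and $\mathbf Er$ by $C\,\mathbf Er$. The bound (15) grows by at most the factor $C$. So a slightly widened Gaussian also attains the open-loop limit in (22).

### B. Linear Output Processing

If a $\delta$-safe algorithm always outputs a linear $g$, then $\Pr_W[R_{\mathcal T}>0]\le\delta$ on every channel with $\mathbf E_W\|Y\|^2<\infty$. This is an instance of the Bahadur–Savage phenomenon [15].

To see it, contaminate $W$ with probability $\epsilon'$ by an $\mathcal N(0,\sigma^2\mathbf I)$ output. The squared correlation $(\mathbf E_V[Xg(Y)])^2/\mathbf E_V[g(Y)^2]$ on the resulting channel $V$ is at most $\mathbf E_W\|Y\|^2/(\epsilon'\sigma^2)$ for every linear $g\neq0$. By [1, Prop. 1], all these GMIs vanish uniformly as $\sigma\to\infty$. Now argue as for (12) and let $\epsilon'\to0$. Ridge regression must therefore be followed by a nonlinearity, such as clipping, to give a useful guarantee on all channels.

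### C. General Decoding Metrics

Generalized nearest neighbor decoding [16] uses the metric $[g(y)-f(y)x]^2$. Its GMI is a supremum of quantities $\mathbf E_W\log[\tilde p(X|Y)/\phi(X)]$ with each $\tilde p(\cdot|y)$ Gaussian, and so is at most $\mathbf E_W[\mathsf R(\operatorname{var}(X|Y))]$. Contaminating $W$ by its own output law with probability $\epsilon'$ makes every conditional variance at least $\epsilon'$. Hence (12) holds for this decoder with $\epsilon'$ in place of $M(W,\epsilon')$, and the training length is still exponential in the rate.

Bounded metrics have no such ceiling. Split $\mathbb R$ into $K$ cells of equal Gaussian measure, and let the metric be zero when $x$ and $y$ share a cell, and one otherwise. If they disagree with probability at most $\epsilon$, the general GMI formula in [1, Sec. IV-B], with parameter $\log K$, gives at least $(1-\epsilon)\log K-\log2$. It is $\delta$-safe to announce this rate when all $L$ Gaussian training pairs agree. On the noiseless channel they always do, and $K$ is arbitrary.

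## VI. Conclusion

We have determined the rates that training can guarantee for the regression based transceiver of [1] when nothing is assumed about the channel. The ceiling is known exactly at every training length, and the optimal rate of each channel is known when the over-estimation probability is exponentially small. In that regime, Gaussian training has a sharp worst-case price of about 1.013 bits.

One issue remains open. At finite $L$, our bounds describe the cost of certifying a processing function, and the cost of fitting it enters only through $\mathsf{mse}(g,W)$ in (15). That cost vanishes in Section IV, but at a speed which depends on the channel. It would be of interest to optimize the training distribution for both tasks together over a structured class of channels.

## Appendix: Extremal Channels

We prove the lower bounds in Proposition 5. Fix $\theta\in(0,1)$ and an algorithm $\mathcal A$. The symbols $o(1)$ and $\sim$ refer to $\rho\to0$ with $\theta$ fixed, and are uniform in $\mathcal A$. Note that $\epsilon\sim\rho$.

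*1) Construction:* Let $Q=[-\theta b-1,-\theta b]$. Its Gaussian measure is $\sigma_Q=\epsilon^{\theta^2+o(1)}$. Let $\nu$ be the Gaussian law conditioned on $Q$. We choose a number $\lambda$ and an input set $S$ as follows.

- For Gaussian training, $\lambda=4$ and $S=-Q$.
- For open-loop training, $\lambda=1$, and $S$ is one of $K=\lceil b\rceil$ intervals of equal Gaussian measure that partition $[-\sqrt b,\sqrt b]$.

In both cases the Gaussian measure $\sigma$ of $S$ satisfies $\sigma\to0$ and $\epsilon/\sigma\to0$. Moreover, $\operatorname{dist}(S,Q)^2\sim\lambda\theta^2b^2$.

Let $n_S$ be the number of training inputs in $S$. Its law does not depend on the channel. For small $\rho$ we can arrange that
$$\limsup_{L\to\infty}\Pr[n_S\le L\sigma/\theta]>0.\tag{23}$$
For Gaussian training this is the law of large numbers. For open-loop training, some interval always receives at most $L/K$ inputs. Hence one fixed interval does so with probability at least $1/K$ for infinitely many $L$. We take it as $S$, and note that $K\sigma\ge\theta$ for small $\rho$.

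Let $W^p$ be the channel that outputs its input $x$, except that for $x\in S$ it outputs, with probability $p$, an independent sample from $\nu$. Put
$$z=\frac{\theta^2}{1-(1+\lambda)e^{-\lambda}},\qquad p'=\frac{z\epsilon}\sigma,\qquad p=e^{-\lambda}p',$$
and let $W=W^p$ and $V=W^{p'}$. Note that $p'\to0$.

*2) The rate of $\mathcal A$ on $W$:* Given the inputs, the sum $\Lambda$ in (20) consists of $n_S$ i.i.d. bounded terms. Their mean is the binary relative entropy
$$\mathrm{kl}(p\|p')\sim p'\big(1-(1+\lambda)e^{-\lambda}\big)=\theta^2\epsilon/\sigma.$$
Thus $(\sigma/\theta)\,\mathrm{kl}(p\|p')\sim\theta\rho$, and for small $\rho$ we can choose $\rho'$ strictly between this quantity and $\rho$. By Chebyshev's inequality, $\Pr_W[n_S\le L\sigma/\theta,\ \Lambda>L\rho']\to0$ as $L\to\infty$. Together with (20) and (23), this shows that
$$R(\mathcal A,W)\le\mathsf R(\mathsf{mmse}(V)).$$

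Under $V$, the output falls in $Q$ with probability $\sigma_Q+p'\sigma$. Given an output $y\in Q$, the input lies in $S$ with probability $\omega=p'\sigma/(\sigma_Q+p'\sigma)=o(1)$, and otherwise equals $y$. Its conditional variance is at least $\omega(1-\omega)\operatorname{dist}(S,Q)^2$. Therefore
$$\mathsf{mmse}(V)\ge(1-o(1))\,\lambda\theta^2z\,\epsilon b^2.\tag{24}$$

*3) The optimal rate on $W$:* Let $V'$ be feasible in (19), and let $f(x)$ be the probability that its output differs from its input $x$. For $x\notin S$, the constraint gives $f(x)\le\epsilon$. For $x\in S$, data processing gives $\mathrm{kl}(p\|f(x))\le\rho=o(p)$. Since $\mathrm{kl}(p\|f)\ge(f-p)^2/(2f)$ for $f\ge p$, we obtain $f(x)\le(1+o(1))p$, uniformly on $S$.

Estimate the input by clipping the output to $J=[-b,b]$. The mean squared error is at most $\mathbf E\underline\ell_J+\mathbf E[f\,\overline\ell_J]$. We have $\mathbf E\overline\ell_J\sim b^2$, and $\overline\ell_J\le(1+o(1))\lambda b^2$ on $S$. With (10), this gives
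$$M^*(W,\rho)\le(1+o(1))\,(1+\lambda e^{-\lambda}z)\,\epsilon b^2.\tag{25}$$

*4) Comparison:* By (24) and (25),
$$R^*(W,\rho)-R(\mathcal A,W)\ge\frac12\log\frac{\lambda\theta^2z}{1+\lambda e^{-\lambda}z}-o(1).$$
As $\theta\to1$, the fraction tends to $\lambda/(1-e^{-\lambda})=\kappa_\lambda$. Hence
$$\liminf_{\rho\to0}\Gamma_{\rm G}(\rho)\ge\tfrac12\log\kappa_4,\qquad\liminf_{\rho\to0}\Gamma_{\rm OL}(\rho)\ge\tfrac12\log\kappa_1,$$
which completes the proof of Proposition 5. **Q.E.D.**
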